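# Inference of Trees and Large-Girth Networks from Ordered Laplacian Eigenvectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snapshots of consensus dynamics with unknown rates and durations reveal the Laplacian eigenvectors of a connected, undirected network, together with the order of the eigenvalues. We ask which edges this ordered eigenbasis determines. We prove that any two connected networks with a common ordered eigenbasis share a spanning tree, whereas without the order they can be edge-disjoint paths. The edges of any weighted tree can be read from the signs of partial sums of eigenvector entries. We then give a closed-form test for networks whose edge weights are at least $w$ times the largest Laplacian eigenvalue. It reports no false edge, and it finds every edge that lies on no cycle shorter than an absolute constant times $w^{-20}$. If the mean squared frequency response of the dynamics has slope bounded away from zero, the test keeps these guarantees with $O(\log N)$ snapshots on $N$ nodes, which is the optimal order in $N$. No eigenvalue gaps or generic weights are needed, but the constants are large.

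## I. INTRODUCTION

Many social, biological and engineered systems consist of agents that repeatedly average their states with those of their neighbors. Consensus dynamics is the standard model of this behavior [1]. The states are often much easier to measure than the couplings, which has motivated a large literature on inferring networks from nodal data [2].

One line of this work first estimates the eigenvectors of the network and then selects the eigenvalues by optimization [3], [4]. Segarra, Schaub and Jadbabaie [5] showed that consensus snapshots also reveal the *order* of the eigenvalues, even if every topic has its own unknown rates and duration. They imposed this order in a sparsity-promoting convex program. Zhu et al. [6] extended the approach and bounded the errors of key steps. Their estimation bounds for known rates involve eigenvalue gaps, and for unknown, heterogeneous rates the guarantees concern the spectral information rather than the edges. The exact recovery results in [3] require rank or certificate conditions on the given eigenbasis. The cone of Laplacians with prescribed eigenvectors, and its subdivision by eigenvalue order, appears in [7]. Trees and graphs with few short cycles are classical tractable cases for graphical models [8], [9], but there the link between network and covariance is known.

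This paper asks what the order itself says about the topology. To our knowledge, no previous result guarantees the presence of an edge on this basis. For connected, undirected networks we prove the following.

1. Two networks with a common ordered eigenbasis share a spanning tree (Proposition 1).
2. A sign test recovers every weighted tree (Proposition 2).
3. If all weights are at least a fraction $w$ of the largest eigenvalue, a related test recovers every network whose girth exceeds a bound depending only on $w$ (Proposition 3).
4. Under an additional slope condition on the dynamics, that test recovers the edges from $O(\log N)$ snapshots (Proposition 4).

Two ingredients are classical. The double sum in Lemma 1 is the device behind Davis's extension of a trace inequality of Fiedler [10]. Lemma 3 rests on the usual Schur complement recursion for Green functions on trees. The main new step is Lemma 4, which passes from polynomials to arbitrary spectral cuts, including cuts through a cluster of eigenvalues.

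Section II collects the tools and Section III states the problem. Section IV treats bridges (IV-A), edges on no short cycle (IV-B), and finite samples (IV-C). Section V shows by example which conclusions cannot be improved, and Section VI lists open questions.

**Notation:** Indices $i,j,l$ refer to nodes, $a,b,r$ to eigenvalues, and $k$ to topics. The norm $\|\cdot\|$ is the spectral norm and $\preceq$ is the positive semidefinite order. We write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$.

## II. PRELIMINARIES

**Networks.** All networks are undirected and connected, with $N\ge2$ nodes and positive edge weights. A network $\mathcal G$ has edge set $\mathcal E$, adjacency matrix $\mathbf A$, and Laplacian $\mathbf L=\operatorname{diag}(\mathbf{A1})-\mathbf A$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. A *bridge* is an edge on no cycle. The *girth* is the length of a shortest cycle, and is infinite for trees.

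We call $\mathcal G$ *$w$-balanced* if every edge weight is at least $w\lambda_N$. An unweighted network of maximum degree $\Delta$ is $1/(2\Delta)$-balanced. The Rayleigh quotient of $\mathbf e_i-\mathbf e_j$ shows that $A_{ij}\le\lambda_N/2$, so $w\le1/2$.

**Ordered eigenbases.** An orthogonal matrix $\mathbf U=[\mathbf u_1,\dots,\mathbf u_N]$ is an *ordered eigenbasis* of a symmetric matrix $\mathbf K$ if $\mathbf K=\mathbf U\operatorname{diag}(\boldsymbol\kappa)\mathbf U^\top$ with $\kappa_1\le\dots\le\kappa_N$. Eigenvalues may repeat, and our results then hold for every choice of $\mathbf U$. For $1\le r<N$, put
$$\mathbf P_r=\sum_{a\le r}\mathbf u_a\mathbf u_a^\top,\qquad \gamma_r=\kappa_{r+1}-\kappa_r\ge0 .$$
Since $\mathbf K=\kappa_N\mathbf I-\sum_r\gamma_r\mathbf P_r$, we have
$$-K_{ij}=\sum_r\gamma_r[\mathbf P_r]_{ij}\qquad(i\ne j).\tag{1}$$

For a fixed pair $i\ne j$, let $\boldsymbol\xi_a=(U_{ia},U_{ja})^\top$ and define
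$$W_{ab}=\det[\boldsymbol\xi_a,\boldsymbol\xi_b],\qquad \mathbf Q(\mathbf s)=\sum_a s_a\boldsymbol\xi_a\boldsymbol\xi_a^\top .$$
For a function $f$, we write $\mathbf Q(f)$ when $s_a=f(\kappa_a)$. This is the principal submatrix of $f(\mathbf K)$ on $\{i,j\}$. Note that $\mathbf Q(\mathbf 1)=\mathbf I$. The Cauchy–Binet formula, applied to $\mathbf s$ and to $\mathbf 1+t\mathbf s$, gives
$$\det\mathbf Q(\mathbf s)=\sum_{a<b}W_{ab}^2s_as_b,\qquad \operatorname{tr}\mathbf Q(\mathbf s)=\sum_{a<b}W_{ab}^2(s_a+s_b).\tag{2}$$
In particular, $\sum_{a<b}W_{ab}^2=1$.

**Polynomial approximation.** The degree-$R$ Bernstein polynomial of $f$ is $f_R(x)=\mathbb E f(X/R)$, where $X\sim\mathrm{Bin}(R,x)$. If $f$ is $\Lambda$-Lipschitz, then $|f_R-f|\le\Lambda/(2\sqrt R)$ on $[0,1]$. Differentiation gives $f_R'(x)=\mathbb Ef'(Y)$ with $Y=(X'+Z)/R$, where $X'\sim\mathrm{Bin}(R-1,x)$ and $Z$ is an independent uniform variable on $[0,1]$. Hence $f_R$ is nondecreasing whenever $f$ is. Moreover,
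$$\mathbb E(Y-x)^2=\frac{(R-1)x(1-x)+\frac1{12}+(\frac12-x)^2}{R^2}\le\frac1{3R}.\tag{3}$$
We also use Markov's inequality: a polynomial of degree at most $R$ that is bounded by $1$ on $[0,1]$ has derivative bounded by $2R^2$ there [11].

**Gaussian tails.** If $z_1,\dots,z_M$ are independent centered Gaussians with variances at most $1$, then [12]
$$\mathbb P\Big(\Big|\frac1M\sum_k(z_k^2-\mathbb Ez_k^2)\Big|\ge t\Big)\le2e^{-Mt^2/8}\qquad(0<t\le1).\tag{4}$$

## III. PROBLEM FORMULATION

We adopt the model of [5]. For each of $M$ topics, one opinion profile is observed:
$$\mathbf y_k=\prod_{t=1}^{T_k}\big(\mathbf I-\alpha_t^{(k)}\mathbf L\big)\,\mathbf x_k .$$
The inputs $\mathbf x_k\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ are independent. The power $\sigma^2$, the durations $T_k\ge1$ and the rates $0<\alpha_t^{(k)}<1/\lambda_N$ are deterministic and unknown. The sample covariance $\mathbf S_M=\frac1M\sum_k\mathbf y_k\mathbf y_k^\top$ has mean $\sigma^2g(\mathbf L)$, where
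$$g(\lambda)=\frac1M\sum_{k=1}^M\prod_{t=1}^{T_k}\big(1-\alpha_t^{(k)}\lambda\big)^2.\tag{5}$$
The function $g$ is strictly decreasing on $[0,\lambda_N]$. Thus the eigenvectors of $\mathbb E\mathbf S_M$, sorted by decreasing eigenvalue, form an ordered eigenbasis $\mathbf V$ of $\mathbf L$.

The basis $\mathbf V$ is never tied to one network, since adding a complete graph with equal weights preserves it. Our first goal is to find the edges that $\mathbf V$ nevertheless certifies, and classes of networks within which it determines $\mathbf L$ up to scale. Our second goal is to find those edges from few snapshots, without estimating individual eigenvectors accurately.

## IV. TOPOLOGY INFERENCE FROM ORDERED EIGENVECTORS

### A. Inferring the bridges

We start from an identity that compares two matrices entry by entry.

**Lemma 1.** *Let $\mathbf L=\mathbf V\operatorname{diag}(\boldsymbol\lambda)\mathbf V^\top$ and $\mathbf K=\mathbf V\operatorname{diag}(\boldsymbol\kappa)\mathbf V^\top$. For $\mathbf x\in\mathbb R^N$, put $\mathbf Z=\mathbf V^\top\operatorname{diag}(\mathbf x)\mathbf V$. Then*
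$$\sum_{i<j}L_{ij}K_{ij}(x_i-x_j)^2=\sum_{a<b}(\lambda_b-\lambda_a)(\kappa_b-\kappa_a)Z_{ab}^2.\tag{6}$$

*Proof:* Let $\mathbf X=\operatorname{diag}(\mathbf x)$. Each side is half the Frobenius inner product of $\mathbf{LX}-\mathbf{XL}$ and $\mathbf{KX}-\mathbf{XK}$. The left side computes it in the standard basis, and the right side in the basis $\mathbf V$. ∎

**Proposition 1.** *Let two networks with Laplacians $\mathbf L$ and $\mathbf L'$ have a common ordered eigenbasis. Let $\mathbf L^\circ$ be the Laplacian of the graph with weights $A_{ij}A'_{ij}$. Then*
$$\mathbf L^\circ\succeq\tfrac1N\mathbf L\mathbf L'.$$
*In particular, the edges common to the two networks contain a spanning tree.*

*Proof:* Apply (6) with $\mathbf K=\mathbf L'$. The left side is $\mathbf x^\top\mathbf L^\circ\mathbf x$, and every term on the right is nonnegative. Keep only the terms with $a=1$. Since $\mathbf v_1=\pm\mathbf 1/\sqrt N$, we have $Z_{1b}^2=(\mathbf v_b^\top\mathbf x)^2/N$, so these terms add up to $\mathbf x^\top\mathbf L\mathbf L'\mathbf x/N$. Because $\lambda_b\lambda_b'>0$ for $b\ge2$, the kernel of $\mathbf L^\circ$ is spanned by $\mathbf 1$. The common edges therefore form a connected spanning graph. ∎

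Every network consistent with $\mathbf V$ thus contains all bridges of $\mathcal G$. A sparsest one has at most $|\mathcal E|$ edges, of which at least $N-1$ are correct. Its edge set therefore differs from $\mathcal E$ in at most $2(|\mathcal E|-N+1)$ pairs. This holds for every network and all weights.

The next lemma shows that, in the absence of triangles and 4-cycles, the edges and the eigenvectors determine the weights.

**Lemma 2.** *Let $\mathcal G$ have girth at least $5$. If a symmetric matrix $\mathbf J$ commutes with $\mathbf L$, satisfies $\mathbf{J1}=\mathbf 0$, and has off-diagonal support in $\mathcal E$, then $\mathbf J$ is a multiple of $\mathbf L$.*

*Proof:* Let $(i,l)$ and $(l,j)$ be distinct edges. Then $i$ and $j$ are not adjacent, and $l$ is their only common neighbor. The $(i,j)$ entry of $\mathbf{LJ}=\mathbf{JL}$ reads $L_{il}J_{lj}=J_{il}L_{lj}$. Hence the ratio of $\mathbf J$ to $\mathbf L$ agrees on adjacent edges, and by connectivity on all edges. The row sums fix the diagonal. ∎

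**Proposition 2.** *Let $\mathbf V$ be an ordered eigenbasis of the Laplacian of any network, and consider the condition*
$$\sum_{a=1}^rV_{ia}V_{ja}\ge0\qquad\text{for all }r=1,\dots,N-1.\tag{7}$$
*Every pair $i\ne j$ satisfying (7) is an edge, and every bridge satisfies (7). If $\mathcal G$ is a tree, then (7) characterizes its edges, and $\mathcal G$ is, up to scale, the unique sparsest network with ordered eigenbasis $\mathbf V$.*

*Proof:* The sum in (7) is $[\mathbf P_r]_{ij}$. If (7) holds, then (1) gives $A_{ij}\ge\gamma_1[\mathbf P_1]_{ij}=\lambda_2/N>0$.

Now let $(i,j)$ be a bridge, and let $\mathbf x$ be the indicator of one of the two components left by its removal. With $\mathbf K=\mathbf I-\mathbf P_r$, identity (6) becomes
$$A_{ij}[\mathbf P_r]_{ij}=\sum_{a\le r<b}(\lambda_b-\lambda_a)Z_{ab}^2\ge0.$$
The last claim follows from Proposition 1 and Lemma 2. ∎

### B. Inferring the edges on no short cycle

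From now on we scale $\mathbf L$ so that $\lambda_N=1$, absorbing the factor into the rates. The preceding argument needs a cut crossed by a single edge, and an expander has no such cut. We replace it by a local identity.

**Lemma 3.** *Suppose that the edge $(i,j)$ lies on no cycle of length at most $R+1$. Then, for every polynomial $f$ of degree at most $R$,*
$$-[f(\mathbf L)]_{ij}=A_{ij}\sum_{a<b}W_{ab}^2\,f[\lambda_a,\lambda_b].\tag{8}$$

*Proof:* Let $I=\{i,j\}$ and let $O$ be the set of remaining nodes. For small $z$, let $\mathbf G$ be the principal submatrix of $(\mathbf I-z\mathbf L)^{-1}$ on $I$. The Schur complement formula gives
$$\mathbf G^{-1}=\mathbf I-z\mathbf L_{II}-\sum_{n\ge0}z^{n+2}\,\mathbf L_{IO}\mathbf L_{OO}^{\,n}\mathbf L_{OI}.$$
If the $n$th summand has a nonzero off-diagonal entry, then some path through $O$ joins $i$ to $j$ with at most $n+2$ edges. Together with $(i,j)$ it forms a cycle, so $n+2\ge R+1$. The off-diagonal entry of $\mathbf G^{-1}$ is therefore $zA_{ij}+O(z^{R+1})$.

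As $\mathbf G$ is $2\times2$, this entry also equals $-G_{ij}/\det\mathbf G$. By (2),
$$-G_{ij}=A_{ij}\sum_{a<b}\frac{z\,W_{ab}^2}{(1-z\lambda_a)(1-z\lambda_b)}+O(z^{R+1}).$$
Comparing the coefficients of $z^n$ proves (8) for $f(x)=x^n$ with $n\le R$. The general case follows by linearity. ∎

Identity (8) is a mean value theorem: the entry of $f(\mathbf L)$ on the edge is the entry of $\mathbf L$ times an average slope of $f$.

We would like to apply it to $\mathbf P_r$. However, $\mathbf P_r$ may cut through a cluster of eigenvalues, and then no polynomial of bounded degree approximates it. The key observation is that (8) forces each cluster to have nearly rank one on $\{i,j\}$. Seen from these two nodes, any part of a cluster then looks like a fraction of the whole cluster. We allow an error $\varepsilon$ for later use.

**Lemma 4.** *Let $\mathbf K$ have spectrum in $[0,1]$ and ordered eigenbasis $\mathbf U$. Fix $i\ne j$, numbers $0<c\le1/2$ and $0\le\varepsilon\le1/2$, and an integer $R\ge c^{-2}$. Suppose that*
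$$\Big|[f(\mathbf K)]_{ij}+c\sum_{a<b}W_{ab}^2f[\kappa_a,\kappa_b]\Big|\le\varepsilon\tag{9}$$
*for every polynomial $f$ of degree at most $R$ that maps $[0,1]$ into $[0,1]$. Then, for every $r$, with $\pi_r=[\mathbf P_r]_{ii}$,*
$$[\mathbf P_r]_{ij}\ge c\,\pi_r(1-\pi_r)-9(c^2R)^{-1/6}-\varepsilon.$$

*Proof:* Put $\zeta=(c/R)^{1/3}$ and $\rho=(c^2R)^{-1/6}\le1$, so that
$$\sqrt{\zeta/c}=\frac1{\zeta\sqrt R}=\rho.$$
Let $\mathcal W=[\kappa_r-\zeta,\kappa_r+\zeta]$. Let $\omega\le1$ be the sum of $W_{ab}^2$ over the pairs $a<b$ with $\kappa_a,\kappa_b\in\mathcal W$.

*Step 1: $\omega$ is small.* Let $\phi$ rise linearly from $0$ to $1$ across $[\kappa_r-2\zeta,\kappa_r+2\zeta]$ and be constant elsewhere. By (3) and Chebyshev's inequality, $|Y-x|>\zeta$ has probability at most $\rho^2/3\le1/3$. Hence $\phi_R'\ge\frac23\cdot\frac1{4\zeta}=\frac1{6\zeta}$ on $\mathcal W\cap[0,1]$, and $\phi_R'\ge0$ on $[0,1]$.

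Since $\|\phi_R(\mathbf K)-\mathbf I/2\|\le1/2$, we have $|[\phi_R(\mathbf K)]_{ij}|\le1/2$. Applying (9) to $\phi_R$ gives $c\omega/(6\zeta)\le1/2+\varepsilon\le1$, that is,
$$\omega\le6\rho^2.\tag{10}$$

*Step 2: replacing the cut by a Lipschitz function.* Let $s_a=0$ for $a\le r$ and $s_a=1$ for $a>r$. Then $Q_{12}(\mathbf s)=-[\mathbf P_r]_{ij}$ and $Q_{11}(\mathbf s)=1-\pi_r$.

Let $f^-$ rise linearly from $0$ to $1$ across $[\kappa_r,\kappa_r+\zeta]$, and let $f^+$ do so across $[\kappa_r-\zeta,\kappa_r]$. Both are constant elsewhere. Then $f^-(\kappa_a)\le s_a\le f^+(\kappa_a)$ for every $a$. Thus the matrices
$$\mathbf B=\mathbf Q(\mathbf s)-\mathbf Q(f^-),\qquad\mathbf D=\mathbf Q(f^+-f^-)$$
satisfy $\mathbf 0\preceq\mathbf B\preceq\mathbf D$. Also $\det\mathbf D\le\omega$ by (2).

Work in a basis in which $\mathbf D=\operatorname{diag}(d_1,d_2)$ with $d_1\ge d_2$, and choose $\theta\in[0,1]$ with $B_{11}=\theta d_1$. Both $|B_{12}|$ and $|B_{22}-\theta d_2|$ are at most $\sqrt{d_1d_2}$, so $\|\mathbf B-\theta\mathbf D\|\le2\sqrt\omega$. Consequently, $f=(1-\theta)f^-+\theta f^+$ satisfies
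$$\|\mathbf Q(\mathbf s)-\mathbf Q(f)\|\le2\sqrt\omega.\tag{11}$$
This $f$ is nondecreasing and $(1/\zeta)$-Lipschitz. It takes values in $[0,1]$, and only the values $0$ and $1$ outside $\mathcal W$.

*Step 3: the bound for $f$.* We have $|f_R-f|\le\rho/2$ on $[0,1]$. Since $f_R$ is nondecreasing and $|\kappa_a-\kappa_b|\le1$, we also have $f_R[\kappa_a,\kappa_b]\ge|f_R(\kappa_a)-f_R(\kappa_b)|$. Applying (9) to $f_R$ and using $c\le1/2$ gives
$$-Q_{12}(f)\ge c\sum_{a<b}W_{ab}^2\,|f(\kappa_a)-f(\kappa_b)|-\rho-\varepsilon.\tag{12}$$
For $x,y\in[0,1]$,
$$|x-y|=x+y-2xy-2\min(x,y)\big(1-\max(x,y)\big).$$
The final product, including its factor $2$, is at most $1/2$, and it vanishes unless both numbers lie in $(0,1)$. By (2), the sum in (12) is therefore at least $\operatorname{tr}\mathbf Q(f)-2\det\mathbf Q(f)-\omega/2$.

Let $p,q\in[0,1]$ be the diagonal entries of $\mathbf Q(f)$. Then
$$\operatorname{tr}\mathbf Q(f)-2\det\mathbf Q(f)\ge p+q-2pq\ge p(1-p),$$
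because $q-2pq+p^2\ge(p-q)^2$. By (11), $p(1-p)\ge\pi_r(1-\pi_r)-2\sqrt\omega$. Combining this with (11) and (12),
$$[\mathbf P_r]_{ij}\ge c\big(\pi_r(1-\pi_r)-2\sqrt\omega-\tfrac\omega2\big)-\rho-\varepsilon-2\sqrt\omega.$$
The error terms other than $\varepsilon$ add up to at most $\frac{13}4\sqrt\omega+\rho$. By (10), this is at most $9\rho$. ∎

Lemma 4 suggests the following **edge test**. Given an orthogonal matrix $\mathbf U$ and a parameter $w$, let $\hat{\mathcal E}(\mathbf U)$ consist of the pairs $i<j$ such that
$$[\mathbf P_r]_{ij}>w\,[\mathbf P_r]_{ii}\big(1-[\mathbf P_r]_{ii}\big)-\frac{w^3}2\qquad\text{for all }r=1,\dots,N-1.\tag{13}$$
The test takes $O(N^3)$ operations. For the rest of the paper, fix
$$R=\lceil36^6w^{-20}\rceil,$$
and let $\mathcal E_w$ be the set of edges that lie on no cycle of length at most $R+1$.

**Proposition 3.** *If $\mathcal G$ is $w$-balanced and $\mathbf V$ is any ordered eigenbasis of $\mathbf L$, then*
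$$\mathcal E_w\subseteq\hat{\mathcal E}(\mathbf V)\subseteq\mathcal E.$$
*If in addition the girth of $\mathcal G$ exceeds $R+1$, then $\hat{\mathcal E}(\mathbf V)=\mathcal E$. In that case $\mathcal G$ is, up to scale, the unique sparsest $w$-balanced network with ordered eigenbasis $\mathbf V$.*

*Proof:* Let $(i,j)\in\mathcal E_w$. By Lemma 3, Lemma 4 applies with $c=A_{ij}\ge w$ and $\varepsilon=0$. Since $9(w^2R)^{-1/6}\le w^3/4$, the pair satisfies (13).

For the other inclusion, let $\mathbf K$ be any symmetric matrix with spectrum in $[0,1]$ and ordered eigenbasis $\mathbf U$. Then
$$\sum_r\gamma_r\pi_r(1-\pi_r)=\sum_{a<b}U_{ia}^2U_{ib}^2(\kappa_b-\kappa_a)\ge\sum_{a<b}U_{ia}^2U_{ib}^2(\kappa_b-\kappa_a)^2=[\mathbf K^2]_{ii}-K_{ii}^2.$$
Multiply (13) by $\gamma_r$ and sum over $r$. By (1) and $\sum_r\gamma_r\le1$, every pair in $\hat{\mathcal E}(\mathbf U)$ satisfies
$$-K_{ij}\ge w\big([\mathbf K^2]_{ii}-K_{ii}^2\big)-\frac{w^3}2.\tag{14}$$
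For $\mathbf K=\mathbf L$, the term in parentheses is $\sum_lA_{il}^2\ge w^2$. Hence $A_{ij}\ge w^3/2>0$.

Finally, if the girth exceeds $R+1$, then $\mathcal E_w=\mathcal E$. The set $\hat{\mathcal E}(\mathbf V)$ depends only on $\mathbf V$ and $w$. By the second inclusion, it is contained in every $w$-balanced network with ordered eigenbasis $\mathbf V$. Lemma 2 then gives uniqueness. ∎

Once the edges of such a network are known, its weights follow up to scale from the linear equations stating that $\mathbf V$ diagonalizes $\mathbf L$.

### C. Recovering the edges from finitely many snapshots

We now assume that the function in (5) satisfies
$$-g'(\lambda)\ge\mu>0\qquad\text{on }[0,1].\tag{15}$$
Necessarily $\mu\le1$. Suppose, for instance, that a fraction $\beta$ of the topics have all rates at most $1/2$ and total rate $\sum_t\alpha_t^{(k)}\in[\tau_0,\tau_1]$. Then (15) holds with $\mu=2\beta\tau_0e^{-4\tau_1}$, whatever the rates and durations of the other topics.

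Besides $\mathbf S_M$, we consider a thresholded covariance in the spirit of [13]:
$$[\mathbf S_M^\tau]_{ij}=\max\Big\{\frac{[\mathbf S_M]_{ij}}{\hat\sigma^2}-\tau,\;0\Big\},\qquad\hat\sigma^2=\frac{\mathbf 1^\top\mathbf S_M\mathbf 1}N.$$

**Proposition 4.** *Let $\mathcal G$ be $w$-balanced, let (15) hold, and let $0<\delta<1$. There are $C_1,C_2,\tau>0$, depending only on $w$ and $\mu$, such that $\mathcal E_w\subseteq\hat{\mathcal E}(\mathbf U)\subseteq\mathcal E$ with probability at least $1-\delta$ in each of the following cases.*

*(a) $\mathbf U$ lists the eigenvectors of $\mathbf S_M$ by decreasing eigenvalue, and $M\ge C_1(N+\log(1/\delta))$.*

*(b) $\mathbf U$ lists the eigenvectors of $\mathbf S_M^\tau$ by decreasing eigenvalue, and $M\ge C_2\log(N/\delta)$.*

*Both $C_1$ and $\log C_2$ are bounded by polynomials in $1/w$ and $1/\mu$.*

*Proof:* Let $\boldsymbol\Sigma=g(\mathbf L)$. Let $\hat{\boldsymbol\Sigma}$ be $\mathbf S_M/\sigma^2$ in case (a) and $\mathbf S_M^\tau$ in case (b). Define
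$$d=\sup_h\max_{i,j}\big|[h(\hat{\boldsymbol\Sigma})-h(\boldsymbol\Sigma)]_{ij}\big|,\qquad d_0=\frac{\mu w^3}{24R^4},$$
where $h$ ranges over the $1$-Lipschitz maps from $\mathbb R$ to $[-1,1]$.

*Step 1: the test succeeds if $d\le d_0$.* Extend the inverse of $g$ by constants to a nonincreasing, $(1/\mu)$-Lipschitz map $\psi:\mathbb R\to[0,1]$. Then $\psi(\boldsymbol\Sigma)=\mathbf L$. The matrix $\mathbf K=\psi(\hat{\boldsymbol\Sigma})$ has spectrum in $[0,1]$ and ordered eigenbasis $\mathbf U$. If $h$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz on $[0,1]$, then
$$\max_{i,j}\big|[h(\mathbf K)-h(\mathbf L)]_{ij}\big|\le\Lambda d/\mu.\tag{16}$$

Let $(i,j)\in\hat{\mathcal E}(\mathbf U)$. Apply (16) with $h(x)=x$ and $h(x)=x^2$ to the terms of (14). This gives $A_{ij}\ge w^3/2-(1+4w)d/\mu>0$, so the pair is an edge.

Conversely, let $(i,j)\in\mathcal E_w$, and let $f$ be a polynomial as in Lemma 4. Markov's inequality, applied to $2f-1$ and then to $f'/R^2$, gives $|f'|\le R^2$ and $|f''|\le2R^4$. Hence $f[x,y]=\int_0^1f'(x+t(y-x))\,dt$ is bounded by $R^4$ and is $R^4$-Lipschitz in each variable.

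Let $m_{ij}$ be the signed measure with mass $U_{ia}U_{ja}$ at $\kappa_a$. Its total variation is at most $1$, and $\int h\,dm_{ij}=[h(\mathbf K)]_{ij}$. Expanding the squares gives
$$\sum_{a<b}W_{ab}^2f[\kappa_a,\kappa_b]=\iint f[x,y]\,\big(dm_{ii}(x)\,dm_{jj}(y)-dm_{ij}(x)\,dm_{ij}(y)\big).$$
Replace the four measures, one at a time, by those of $\mathbf L$. By (16), the total change is at most $4R^4d/\mu$. Likewise, $[f(\mathbf K)]_{ij}$ is within $R^4d/\mu$ of $[f(\mathbf L)]_{ij}$. Lemma 3 now shows that (9) holds with $c=A_{ij}$ and $\varepsilon=3R^4d/\mu\le w^3/8$. The total error in Lemma 4 is then at most $3w^3/8$, so the pair satisfies (13).

*Step 2: case (a).* For a unit vector $\mathbf z$, the variables $\mathbf z^\top\mathbf y_k/\sigma$ are independent centered Gaussians with variances at most $1$. Applying (4) on a $1/4$-net of the sphere with at most $9^N$ points gives
$$\mathbb P\big(\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|\ge2t\big)\le2\cdot9^Ne^{-Mt^2/8}.$$
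Aleksandrov and Peller [14] proved that there is an absolute constant $C$ such that
$$\|h(\mathbf X)-h(\mathbf Y)\|\le C\,\|\mathbf X-\mathbf Y\|^{1/2}\sup_{x\ne y}\frac{|h(x)-h(y)|}{|x-y|^{1/2}}$$
for all symmetric $\mathbf X,\mathbf Y$. For the functions defining $d$, the supremum is at most $\sqrt2$. Taking $t$ to be a small multiple of $d_0^2$ proves (a) with $C_1=O(d_0^{-4})$.

*Step 3: case (b).* Put $D=\lceil16/d_0^2\rceil$ and $\tau=d_0/(2^{D+2}D)$. Each factor $\mathbf I-\alpha_t^{(k)}\mathbf L$ is entrywise nonnegative with unit row sums, and hence so is $\boldsymbol\Sigma$.

Apply (4) with $t=\tau/4$ to the unit vectors $\mathbf e_i$, $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$ and $\mathbf 1/\sqrt N$. Suppose that $M\ge128\tau^{-2}\log(2(N^2+1)/\delta)$. With probability at least $1-\delta$, the entries of $\mathbf S_M/\sigma^2$ are then within $\tau/4$ of those of $\boldsymbol\Sigma$, and $|\hat\sigma^2/\sigma^2-1|\le\tau/4$. On this event the entries of $\mathbf S_M/\hat\sigma^2$ are within $\tau$ of those of $\boldsymbol\Sigma$. Therefore
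$$0\le\hat\Sigma_{ij}\le\Sigma_{ij}\le\hat\Sigma_{ij}+2\tau.$$
Both matrices are thus nonnegative with row and column sums at most $1$, and their spectra lie in $[-1,1]$. The identity
$$\boldsymbol\Sigma^n-\hat{\boldsymbol\Sigma}^n=\sum_{m=0}^{n-1}\boldsymbol\Sigma^m(\boldsymbol\Sigma-\hat{\boldsymbol\Sigma})\hat{\boldsymbol\Sigma}^{n-1-m}$$
bounds each entry of its left side by $2n\tau$.

For $h$ as in the definition of $d$, the polynomial
$$\sum_{m=0}^Dh\Big(\frac{2m}D-1\Big)\binom Dm\Big(\frac{1+x}2\Big)^m\Big(\frac{1-x}2\Big)^{D-m}$$
approximates $h$ on $[-1,1]$ within $1/\sqrt D$. The absolute values of its coefficients sum to at most $2^D$. Hence $d\le2/\sqrt D+2^{D+1}D\tau\le d_0$. ∎

The proof never compares an estimated eigenvector with a true one, which is why no eigenvalue gap appears. The procedure needs only lower bounds on $w$ and $\mu$. Proposition 4 concerns the edge set, and we make no finite-sample claim about the weights.

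## V. EXAMPLES

The constants above are far too large to guide simulations. We give exact examples instead.

**Paths with the same eigenvectors.** Let $N\ge4$ be a power of two. Extend vectors to $\mathbb Z$ by even reflection about $1/2$ and $N+1/2$. For odd $s<N$, define $[\mathbf L_s\mathbf x]_i=2x_i-x_{i+s}-x_{i-s}$. This is the Laplacian of the graph that joins distinct nodes $i,j$ when
$$|i-j|=s\qquad\text{or}\qquad i+j\in\{s+1,\;2N+1-s\}.$$
These $N/2$ graphs partition the edges of the complete graph. Each has $N-1$ edges and maximum degree at most two.

All of them have the eigenvectors $\cos(\theta_a(i-\frac12))$, where $\theta_a=\pi(a-1)/N$, with eigenvalues $2-2\cos(s\theta_a)$. These eigenvalues vanish only for $a=1$, so each graph is a path through all the nodes. Without the order, the eigenvectors therefore leave $N/2$ edge-disjoint, equally sparse candidates.

For small $\epsilon>0$, the Laplacian $\mathbf L_1+\epsilon\sum_{s\in\mathcal S}\mathbf L_s$ has the same ordered eigenbasis as $\mathbf L_1$. Splitting $\{3,5,\dots,N-1\}$ into two nearly equal sets $\mathcal S$ gives two networks with $\Theta(N^2)$ edges each, which share exactly one path. The spanning tree in Proposition 1 is thus best possible.

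**Networks with 4-cycles.** Let $N\ge12$ be even, and let $\mathbf C_s$ be the Laplacian of the circulant graph that joins $i$ to $i\pm s$. At frequency $\theta\in[0,\pi]$, the eigenvalue of $\mathbf C_1+s^{-2}\mathbf C_s$ has derivative $2\sin\theta+2\sin(s\theta)/s\ge0$. The choices $s=3$ and $s=5$ give two $1/125$-balanced networks of girth four, with equally many edges, different edge sets, and a common ordered eigenbasis. Some girth condition is therefore needed in Proposition 3.

**Random regular networks.** Fix $\Delta\ge3$. A uniformly random $\Delta$-regular graph is connected with high probability, and its number of cycles of any fixed length is bounded in probability [15]. Under (15), Proposition 4(b) with $w=1/(2\Delta)$ shows that $O(\log N)$ snapshots yield, with high probability, no false edges and all but a stochastically bounded number of the true ones.

**Necessity of logarithmically many snapshots.** Draw one of the $N!/2$ labeled paths uniformly, and scale it so that $\lambda_N=1$. Let every topic take one step at the known rate $1/2$, with $\sigma=1$. Then $w=1/4$ and $\mu=1/2$ are admissible.

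The covariance eigenvalues $g(\lambda_a)$ lie in $[1/4,1]$. The Kullback–Leibler divergence of one snapshot from $\mathcal N(\mathbf 0,\mathbf I)$ is thus
$$\tfrac12\sum_a\big(g(\lambda_a)-1-\log g(\lambda_a)\big)\le N/3.$$
By Fano's inequality [12], any method finds the path with probability at most $(MN/3+\log2)/\log(N!/2)$. Hence $M=\Omega(\log N)$ is necessary, even when the dynamics is known.

## VI. CONCLUSION

The eigenvalue order exposed by consensus snapshots carries topological information that the eigenvectors alone lack. It forces any two explanations to share a spanning tree. It also identifies all weighted trees, and all balanced networks of sufficiently large girth, through explicit tests. Under the slope condition (15), the edges of balanced networks of such girth can be found from logarithmically many snapshots.

Three questions remain open: (i) whether some absolute girth makes a network unique among networks of that girth with the same ordered eigenbasis, for arbitrary weights; (ii) whether every ordered eigenbasis has an edge common to *all* of its networks, and not only to each pair; and (iii) whether the constants in Propositions 3 and 4 can be brought to a practical size.
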